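# The modulus of convexity of ISS Lyapunov functions for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how convex a Lyapunov function for input-to-state stability (ISS) of a linear infinite-dimensional system can be. Let the input space be a Hilbert space and the control operator be nonzero, and let $\mathcal E(\varepsilon)$ be the least energy of an input of amplitude at most one that moves the state from zero to distance $\varepsilon$ in unit time. On a reflexive state space, we prove that the modulus of convexity of an ISS Lyapunov function on any ball is at most $\mathcal E$, up to constants. If the state space is a Hilbert space and the semigroup is similar to a contraction semigroup, this bound is attained by the square of an equivalent norm. In that setting, a modulus of order $\varepsilon^p$ is possible exactly when the control operator is $L^2$-admissible (for $p=2$) or $L^{p,1}$-admissible (for $p>2$). For the heat equation in $L^2$ on a smooth bounded domain with Dirichlet boundary input, the best exponent is $4$, and it is attained.

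**Keywords:** infinite-dimensional systems, input-to-state stability, Lyapunov methods, admissibility, uniform convexity

**MSC:** 93C25, 93D09, 93D30, 46B20

## 1 Introduction

Input-to-state stability, which goes back to Sontag [17], combines asymptotic stability and robustness against disturbances in one estimate. For linear infinite-dimensional systems it amounts to exponential stability of the semigroup together with admissibility of the control operator [10]. See [13] for a survey.

The Lyapunov theory of these systems is more delicate. Non-coercive quadratic, or 2-homogeneous, ISS Lyapunov functions were constructed in [9, 1]. Mironchenko and Schwenninger [14] obtained coercive quadratic ones for analytic Hilbert space semigroups that are similar to contraction semigroups, when the control operator is $q$-admissible for some $q<2$. They also showed that a coercive quadratic $L^2$-ISS Lyapunov function forces 2-admissibility, which excludes the heat equation with Dirichlet input. Recently, Bachmann and Mironchenko [3] proved that every linear ISS system has a coercive ISS Lyapunov function that is Lipschitz continuous on bounded sets.

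For such a heat equation, then, a coercive Lyapunov function exists, but the quadratic structure has to be given up. We ask how much of it can be kept. A quadratic function $V$ satisfies
$$\tfrac12V(x+y)+\tfrac12V(x-y)-V(x)=V(y),$$
so its coercivity is a lower bound both on its size and on its curvature. For other functions these are separate properties. The theorem of [3] settles the size. Our subject is the curvature: *what is the largest modulus of convexity that an ISS Lyapunov function of a given system can have?* To our knowledge, this has not been studied.

**Contribution.** *The answer is a minimal control energy, the function $\mathcal E$ in (2.3).* Throughout, the state space is reflexive, the input space is a Hilbert space, and the control operator is nonzero.

In Section 3 we show that no ISS Lyapunov function is more convex than $\mathcal E$ on any ball. Neither coercivity, homogeneity nor differentiability is assumed. In Section 4 we construct a coercive ISS Lyapunov function in implication form whose modulus is equivalent to $\mathcal E$. There we assume that the state space is a Hilbert space and that the semigroup is similar to a contraction semigroup; analyticity is not needed.

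Section 5 treats moduli of order $\varepsilon^p$ and gives Lyapunov functions in the dissipative form of [14]. For the class of Section 4 it yields a geometric characterization of admissibility: $B$ is 2-admissible if and only if some ISS Lyapunov function is strongly convex on some ball, and for $p>2$ the corresponding condition is admissibility for the Lorentz space $L^{p,1}$.

In Section 6 we express the answer through the resolvent for classes of analytic systems. For Dirichlet inputs the optimal exponent is $4$ in $L^2(\Omega)$ and $2m$ in $L^m(0,1)$, $1<m<\infty$. The results are summarized in Figure 1.

The upper bound combines two ideas from analysis: testing convexity along martingales, as in Pisier's renorming theorem [15], and superposing random translates, as in Stein's maximal principle [18]. The constructions are variants of Willems' required supply [19].

**Notation.** We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R_+,U)$, and $\mathcal K_\infty$ for the continuous increasing bijections of $\mathbb R_+$. Balls are open, unless called unit balls. Complex spaces are regarded as real ones when duality is used. The symbols $\lesssim$ and $\asymp$ hide multiplicative constants. For nondecreasing functions, $f\preceq g$ means that there is $C>0$ with $f(\varepsilon)\le Cg(C\varepsilon)$ for all small $\varepsilon>0$. We write $f\simeq g$ if $f\preceq g\preceq f$.

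## 2 Linear systems and convexity of their Lyapunov functions

We consider the system $\Sigma(A,B)$ given by $\dot x=Ax+Bu$, under the following **standing assumptions**:

- $X$ is a reflexive Banach space and $U$ is a Hilbert space.
- $A$ generates a $C_0$-semigroup $T$ on $X$ with $\|T(t)\|\le Me^{-at}$ for some $a>0$.
- $B\in L(U,X_{-1})$ is nonzero and $\infty$-admissible.

Here $X_{-1}$ is the extrapolation space, and the extensions of $T$ and $A$ to it keep their names. The operator $B$ is *$q$-admissible* if $\int_0^tT(s)Bu(s)\,ds\in X$ for all $t>0$ and $u\in L^q(0,t;U)$. Exponential stability and $\infty$-admissibility together are equivalent to ISS [10].

Put $\Phi u:=\int_0^\infty T(s)Bu(s)\,ds$. For every $h>0$,
$$\Phi u=\sum_{j\ge0}T(jh)\Phi u_j,\qquad u_j:=u(jh+\cdot)\mathbf 1_{[0,h)}.\tag{2.1}$$
Hence $\Phi$ is bounded from $L^\infty(\mathbb R_+,U)$ to $X$. The mild solution is $\phi(t,x,v)=T(t)x+\Phi\big(v(t-\cdot)\mathbf 1_{[0,t]}\big)$. In particular,
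$$\phi(t,z+\Phi u,v)=T(t)z+\Phi u^t,\qquad u^t(s):=\begin{cases}v(t-s),&s<t,\\ u(s-t),&s\ge t.\end{cases}\tag{2.2}$$
Mild solutions with bounded inputs are continuous in $X$; see [16] and [2, Corollary 1.2].

**Definition 2.1 (ISS Lyapunov function).** Let $V:X\to\mathbb R_+$ be continuous, with $0<V(x)\le\alpha_2(\|x\|)$ for $x\ne0$ and some $\alpha_2\in\mathcal K_\infty$. Put
$$\dot V_u(x):=\limsup_{t\to0^+}\tfrac1t\big(V(\phi(t,x,u))-V(x)\big).$$
We call $V$ an *ISS Lyapunov function* (in implication form) if there are $\chi,\alpha_3\in\mathcal K_\infty$ such that
$$\|x\|\ge\chi(\|u\|_\infty)\quad\Longrightarrow\quad\dot V_u(x)\le-\alpha_3(\|x\|).$$
It is *dissipative* if, for some $\alpha_3,\sigma\in\mathcal K_\infty$ and all $x$ and bounded $u$,
$$\dot V_u(x)\le-\alpha_3(\|x\|)+\sigma\big(\limsup_{t\to0^+}\|u\|_{L^\infty(0,t)}\big).$$
It is *coercive* if $V(x)\ge\alpha_1(\|x\|)$ for some $\alpha_1\in\mathcal K_\infty$.

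The dissipative form is the one used in [14], and it implies the implication form.

**Definition 2.2 (Modulus of convexity).** Put $Q_V(x,y):=\frac12V(x+y)+\frac12V(x-y)-V(x)$. If $V$ is convex on a ball $D$, its *modulus of convexity* there is
$$\delta_{V,D}(\varepsilon):=\inf\{Q_V(x,y):\ x\pm y\in D,\ \|y\|\ge\varepsilon\}.$$
We call $V$ *$p$-convex* on a convex set if $Q_V(x,y)\gtrsim\|y\|^p$ whenever $x\pm y$ lie in that set. For $p=2$ this is strong convexity.

The modulus will be compared with the *minimal energy*
$$\mathcal E(\varepsilon):=\inf\big\{\|u\|_2^2:\ \operatorname{supp}u\subset[0,1],\ \|u\|_\infty\le1,\ \|\Phi u\|\ge\varepsilon\big\}.\tag{2.3}$$
An equivalent renorming of $X$ changes $\mathcal E$ only up to $\simeq$. The next lemma is essentially known; cf. [16, Proposition 2.1].

**Lemma 2.3.**

1. For each $f\in X^*$ there is $g_f\in L^1(\mathbb R_+,U)$ with $\langle\Phi u,f\rangle=\int_0^\infty\langle u(s),g_f(s)\rangle\,ds$ for all bounded $u$.
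2. We have $\mathcal E(\varepsilon)>0$ for all $\varepsilon>0$, and $\mathcal E(\varepsilon)\lesssim\varepsilon^2$ for small $\varepsilon$.

**Proof.** For $f\in D(A^*)$ take $g_f=B^*T(\cdot)^*f$. Then $\|g_f\|_1\le\|\Phi\|\|f\|$. By reflexivity $D(A^*)$ is dense, which gives (1).

The map $f\mapsto g_f$ is weakly compact, so $\{g_f:\|f\|\le1\}$ is uniformly integrable on $[0,1]$ by [5, Theorem IV.2.4]. Let $u$ be supported in $[0,1]$ with $\|u\|_\infty\le1$, and let $\theta>0$. The set $S=\{s:\|u(s)\|>\theta\}$ has measure at most $\|u\|_2^2/\theta^2$, and
$$\|\Phi u\|\le\theta\|\Phi\|+\sup_{\|f\|\le1}\int_S\|g_f(s)\|\,ds.$$
So $\|\Phi u\|\to0$ as $\|u\|_2\to0$, uniformly in such $u$. This means $\mathcal E>0$.

Finally, $\mathcal E(\varepsilon_0)<\infty$ for some $\varepsilon_0>0$ because $B\neq0$. Scaling the input gives $\mathcal E(\theta\varepsilon_0)\le\theta^2\mathcal E(\varepsilon_0)$ for $\theta\le1$. $\square$

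## 3 An obstruction to convexity of ISS Lyapunov functions

Suppose that a pulse $u$ of amplitude one has small energy. We will pack about $1/\|u\|_2^2$ copies of it, with random signs and delays, into a single input of small amplitude. Averaging out one sign lowers the mean value of $V$ by a convexity gap in the direction $\Phi u$. Between two averagings the dynamics cannot raise $V$. Hence each gap is at most of order $\|u\|_2^2$.

To keep the amplitude bounded we use the classical dual form of Khintchine's inequality. Let $\zeta=(\zeta_1,\dots,\zeta_n)$ be uniformly distributed on $\{-1,1\}^n$.

**Lemma 3.1.** For $a_1,\dots,a_n\in U$ there is $F:\{-1,1\}^n\to U$ with $\mathbb E[\zeta_kF]=a_k$ for all $k$ and $\max\|F\|^2\le3\sum_k\|a_k\|^2$.

**Proof.** For $S=\sum_k\zeta_kb_k$ with $b_k\in U$, expansion gives $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. Hölder's inequality then yields $\sum_k\|b_k\|^2\le3(\mathbb E\|S\|)^2$. So the functional $S\mapsto\sum_k\langle a_k,b_k\rangle$, defined on a subspace of $L^1(\{-1,1\}^n,U)$, has norm at most $(3\sum_k\|a_k\|^2)^{1/2}$. A Hahn–Banach extension of it is represented by the required $F$. $\square$

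**Theorem 3.2.** Let $V$ be an ISS Lyapunov function for $\Sigma(A,B)$ and let $D$ be a ball. There are $c,C>0$ and $h\in(0,1]$ with the following property. If $\psi:X\to\mathbb R_+$ is continuous and convex, $\psi(0)=0$, and
$$Q_V(x,y)\ge\psi(y)\quad\text{whenever }x\pm y\in D,$$
then
$$\psi(c\,\Phi u)\le C\|u\|_2^2\quad\text{whenever }\operatorname{supp}u\subset[0,h]\text{ and }\|u\|_\infty\le1.$$

**Proof.** After shrinking $D$, we may assume that it has centre $x_0$ and radius $r$ with $\|x_0\|\ge2r$. Choose $\rho>0$ with $\chi(\rho)\le r$ and $\rho\|\Phi\|<r/2$. Choose $h\in(0,1]$ with $\|T(t)x_0-x_0\|<r/2$ for $t\le2h$.

If $\|w\|_\infty\le\rho$, then $\phi(t,x_0,w)\in D$ for $t\in[0,2h]$. On this interval the continuous function $t\mapsto V(\phi(t,x_0,w))$ has negative upper Dini derivative, so it is nonincreasing.

*Step 1: random signs.* Let $t_1,\dots,t_n\in[0,2h]$. Let $w_1,\dots,w_n$ be measurable, countably valued inputs with $\sum_k\|w_k(t)\|^2\le\rho^2/3$ for all $t$. We claim that
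$$\sum_{k=1}^n\psi\big(\phi(t_k,0,w_k)\big)\le V(x_0).\tag{3.1}$$

Relabel so that $t_0:=0\le t_1\le\dots\le t_n$. Apply Lemma 3.1 to each of the countably many values of $(w_1(t),\dots,w_n(t))$. This gives a measurable input $w$, depending on $\zeta$, with $\|w\|_\infty\le\rho$ and $\mathbb E[\zeta_kw]=w_k$.

Let $\mathbb E_k$ denote the average over $\zeta_1,\dots,\zeta_k$, with $\mathbb E_0$ the identity. Put
$$\xi_k(t):=\phi(t,x_0,\mathbb E_kw),\qquad y_k:=\phi\big(t_k,0,\mathbb E_k[\zeta_kw]\big),\qquad m_k:=\mathbb E\,V(\xi_k(t_k)).$$
Every $\mathbb E_kw$ has amplitude at most $\rho$. So $\xi_k$ stays in $D$ on $[0,2h]$, and $V$ does not increase along it.

Since $\mathbb E_{k-1}w=\mathbb E_kw+\zeta_k\mathbb E_k[\zeta_kw]$, linearity gives
$$\xi_{k-1}(t_k)=\xi_k(t_k)+\zeta_ky_k .$$
Neither $\xi_k$ nor $y_k$ depends on $\zeta_k$. Therefore $\xi_k(t_k)\pm y_k\in D$, and by Jensen's inequality
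$$m_{k-1}-m_k\ \ge\ \mathbb E\,V(\xi_{k-1}(t_k))-m_k\ =\ \mathbb E\,Q_V(\xi_k(t_k),y_k)\ \ge\ \psi(\mathbb Ey_k).$$
Now $\mathbb Ey_k=\phi(t_k,0,w_k)$, $m_0=V(x_0)$ and $m_n\ge0$. Summing over $k$ proves (3.1).

*Step 2: random delays.* By uniform approximation it suffices to treat a countably valued Borel function $u:\mathbb R\to U$ that vanishes outside $[0,h)$, with $\|u(s)\|\le1$ everywhere and $\|u\|_2>0$. Let $q$ be the $h$-periodic function that equals $\|u(s)\|^2$ on $[0,h)$. Put $n:=\lfloor h/\|u\|_2^2\rfloor+1$.

Let $t_1,\dots,t_n$ be independent and uniformly distributed on $[h,2h]$. Define
$$\eta_k(t):=\begin{cases}1,&\sum_{j\ne k}q(t_j-t)\le2,\\0,&\text{otherwise,}\end{cases}\qquad w_k(t):=\tfrac\rho3\,\eta_k(t)\,u(t_k-t).$$
If $\eta_k(t)=1$ for some $k$, then $\sum_jq(t_j-t)\le3$. Hence $\sum_k\|w_k(t)\|^2\le\rho^2/3$ for all $t$, and (3.1) holds for every outcome. Since $t_k\ge h$,
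$$\phi(t_k,0,w_k)=\tfrac\rho3\,\Phi\big(\eta_k(t_k-\cdot)\,u\big).$$

Fix $s$ and condition on $t_k$. The variables $q(t_j-t_k+s)$, $j\neq k$, are then independent. By periodicity their common law depends on neither $s$ nor $t_k$, and their mean is $\|u\|_2^2/h$. Thus $\beta:=\mathbb E\,\eta_k(t_k-s)$ is independent of $s$ and $k$. By Markov's inequality,
$$1-\beta\le\frac{(n-1)\|u\|_2^2}{2h}\le\frac12.$$

Let $f\in X^*$ be a subgradient of $\psi$ at $y:=\frac{\rho\beta}3\Phi u$. Lemma 2.3 gives
$$\psi\big(\phi(t_k,0,w_k)\big)\ge\psi(y)+\frac\rho3\int_0^h\big(\eta_k(t_k-s)-\beta\big)\langle u(s),g_f(s)\rangle\,ds.$$
By Fubini's theorem the integral has mean zero. Summing over $k$, using (3.1) and taking expectations, we get $n\psi(y)\le V(x_0)$. As $\psi$ is nondecreasing along rays from the origin,
$$\psi\big(\tfrac\rho6\Phi u\big)\le\psi(y)\le\frac{V(x_0)}h\|u\|_2^2.\qquad\square$$

**Corollary 3.3.** If an ISS Lyapunov function $V$ for $\Sigma(A,B)$ is convex on a ball $D$, then $\delta_{V,D}\preceq\mathcal E$.

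**Proof.** Let $\varepsilon$ be less than the radius of $D$, and put $\delta:=\delta_{V,D}(\varepsilon)$. For $x\pm y\in D$, the function $\theta\mapsto Q_V(x,\theta y)$ is convex and nonnegative on $[0,1]$ and vanishes at $0$. So $Q_V(x,y)\ge\delta\|y\|/\varepsilon$ if $\|y\|\ge\varepsilon$. Thus Theorem 3.2 applies to
$$\psi(y)=\delta\max\{\|y\|/\varepsilon-1,\,0\},$$
with constants that do not depend on $\varepsilon$.

Put $C':=2M\lceil1/h\rceil/c$, and let $u$ be any competitor in the definition of $\mathcal E(C'\varepsilon)$. By (2.1), one of its pieces satisfies $\|c\,\Phi u_j\|\ge2\varepsilon$. Then $\delta\le\psi(c\,\Phi u_j)\le C\|u\|_2^2$. Hence $\delta\le C\,\mathcal E(C'\varepsilon)$. $\square$

## 4 Optimally convex ISS Lyapunov functions on Hilbert spaces

Suppose that $X$ is a Hilbert space and $T$ is similar to a contraction semigroup. Let $\|\cdot\|_0$ be an equivalent Hilbert norm in which $T$ is contractive. In the equivalent Hilbert norm given by $\|x\|_0^2+\int_0^\infty\|T(s)x\|_0^2\,ds$, we have
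$$\|T(t)\|\le e^{-at},\qquad t\geq0,\tag{4.1}$$
for some $a>0$; cf. [14, Section 4].

**Theorem 4.1.** Let $X$ be a Hilbert space and let $T$ be similar to a contraction semigroup. Then there is an equivalent norm $N$ on $X$ such that $V=N^2$ is a coercive ISS Lyapunov function for $\Sigma(A,B)$, and
$$\delta_{V,D}\simeq\mathcal E\quad\text{for every ball }D.$$
In particular, $V$ is uniformly convex on bounded sets. Moreover, $\delta_{W,D'}\preceq\delta_{V,D}$ for every ISS Lyapunov function $W$ and every ball $D'$ on which $W$ is convex.

**Proof.** We may assume (4.1). Define
$$J(z,u):=\|z\|^2+\frac a2\int_0^\infty e^{-as}\|u(s)\|^2ds,\qquad K:=\{z+\Phi u:\ \|u\|_\infty\le1,\ J(z,u)\le1\}.$$
The set $K$ is convex and balanced. It contains the closed unit ball, and its elements have norm at most $R:=1+\|\Phi\|$.

It is also closed. Indeed, the pairs $(z,u)$ defining $K$ form a weakly compact set in the Hilbert space with norm $\sqrt J$. On this set, $(z,u)\mapsto z+\Phi u$ is weakly continuous by Lemma 2.3(1) and the bound $\|u\|_\infty\le1$. So $K$ is the closed unit ball of a norm $N$ with $N(x)\le\|x\|\le RN(x)$.

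*Step 1: unused energy gives room in $K$.* For $\eta\in[0,1]$ we have
$$x=z+\Phi u,\quad\|u\|_\infty\le1,\quad J(z,u)\le1-\eta\quad\Longrightarrow\quad N(x)\le1-\frac\eta{4R}.\tag{4.2}$$
To see this, put $\theta=\eta/(2R)$. Then $\sqrt{J(z+\theta x,u)}\le\sqrt{1-\eta}+\theta R\le1$. So $(1+\theta)x\in K$, and $N(x)\le(1+\theta)^{-1}\le1-\theta/2$.

*Step 2: decay.* Let $N(x)=1$, write $x=z+\Phi u$ as in the definition of $K$, and let $\|v\|_\infty\le1$. In (2.2) we have $\|u^t\|_\infty\le1$ and
$$J(T(t)z,u^t)\le e^{-at}J(z,u)+\tfrac12(1-e^{-at})\le1-\tfrac12(1-e^{-at}).$$
By (4.2), $N(\phi(t,x,v))\le1-(1-e^{-at})/(8R)$. By homogeneity,
$$N(x)\ge\|v\|_\infty\quad\Longrightarrow\quad\dot V_v(x)\le-\frac a{4R}V(x).$$
Thus $V$ is a coercive ISS Lyapunov function.

*Step 3: convexity of $K$.* Put
$$\Gamma(y):=\inf\{J(z,u):\ y=z+\Phi u,\ \|u\|_\infty\le1\}.$$
Then $\Gamma$ is even, $\Gamma(\theta y)\le\theta^2\Gamma(y)$ for $\theta\in[0,1]$, and $\sqrt{\Gamma(y)}\le\sqrt{\Gamma(y')}+\|y-y'\|$.

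Let $x\pm y\in K$, and choose representing pairs for these two points. Their half-sum represents $x$ and their half-difference represents $y$. Both have input amplitude at most one. By the parallelogram law, the value of $J$ at the half-sum is at most $1-\Gamma(y)$. So (4.2) and scaling give, for $\beta\in[0,1]$,
$$N(x\pm y)\le\beta\quad\Longrightarrow\quad N(x)\le\beta-\frac{\Gamma(y)}{4R}.\tag{4.3}$$

*Step 4: convexity of $V$.* This step is a standard argument; cf. [6]. Suppose first that $N(x+y)=1$ and $N(x-y)=\beta\le1$. Put
$$d=\tfrac{1-\beta}2,\qquad x'=x-d(x+y),\qquad y'=y-d(x+y).$$
Then $N(x'\pm y')=\beta$, so (4.3) gives $N(x)\le N(x')+d\le1-d-\Gamma(y')/(4R)$. As $1-d\ge\frac12$,
$$Q_V(x,y)=d^2+(1-d)^2-N(x)^2\ge d^2+\frac{\Gamma(y')}{8R}.$$
Since $\Gamma(y)\le2\Gamma(y')+2R^2d^2$, we obtain
$$Q_V(x,y)\ge\frac{\Gamma(y)}{16R^2}.\tag{4.4}$$
By symmetry, homogeneity of $V$ and $\Gamma(\theta y)\le\theta^2\Gamma(y)$, this holds whenever $x\pm y\in K$.

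*Step 5: comparison with $\mathcal E$.* Put $c=(1-e^{-a/2})/2$. Let $\varepsilon$ be small, and let $y=z+\Phi u$ with $\|y\|\ge\varepsilon$ and $\|u\|_\infty\le1$.

If $\|z\|\ge\varepsilon/2$, then $J(z,u)\ge\varepsilon^2/4\gtrsim\mathcal E(c\varepsilon)$ by Lemma 2.3.

Otherwise, (2.1) with $h=1$ gives $\sum_je^{-aj}\|\Phi u_j\|\ge\varepsilon/2$. So $\|\Phi(e^{-aj/2}u_j)\|\ge c\varepsilon$ for some $j$, and
$$\mathcal E(c\varepsilon)\le e^{-aj}\|u_j\|_2^2\le\frac{2e^a}aJ(z,u).$$

In both cases $J(z,u)\gtrsim\mathcal E(c\varepsilon)$, so $\Gamma(y)\gtrsim\mathcal E(c\varepsilon)$. Every ball lies in a multiple of $K$. Hence (4.4) and homogeneity give $\mathcal E\preceq\delta_{V,D}$. The remaining claims follow from Corollary 3.3 and Lemma 2.3(2). $\square$

## 5 ISS Lyapunov functions of power type and admissibility

Let $2\le p<\infty$. We say that $B$ satisfies $(\mathrm A_p)$ if one of the following holds:

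- $p=2$ and $B$ is 2-admissible;
- $p>2$ and $\|\Phi u\|\lesssim|S|^{1/p}\|u\|_\infty$ for all measurable $S\subset[0,1]$ and all bounded $u$ vanishing outside $S$.

For $p>2$ this says that $\Phi$ is bounded on the Lorentz space $L^{p,1}(0,1;U)$, that is, $B$ is *$L^{p,1}$-admissible*.

For the construction we need a hypothesis on the undisturbed system.

$(\mathrm C_p)$ In some equivalent norm on $X$, (4.1) holds and $Q_{\|\cdot\|^p}(x,y)\ge b\|y\|^p$ for all $x,y$, with some $b\in(0,1]$.

In a Hilbert space, $Q_{\|\cdot\|^p}(x,y)\ge\|y\|^p$ for every $p\ge2$, by the parallelogram law and convexity of $s\mapsto s^{p/2}$. So $(\mathrm C_p)$ holds with $b=1$ in the setting of Theorem 4.1. In $L^m$, $1<m<\infty$, the required inequality holds for $p\ge\max\{2,m\}$. This follows in the same way from Clarkson's inequality for $m\geq2$, and from $Q_{\|\cdot\|^2}(x,y)\ge(m-1)\|y\|^2$ for $m\le2$; see [4].

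If $p=2$, put $\ell(s):=s^2$. If $p>2$, fix any $r>p$ and put $\ell(s):=s^2+s^r$. Define
$$I(u):=\int_0^\infty e^{-as}\ell(\|u(s)\|)\,ds.$$

**Lemma 5.1.** If $B$ satisfies $(\mathrm A_p)$, then $\|\Phi u\|^p\lesssim I(u)$ for all bounded $u$.

**Proof.** First let $u$ be supported in $[0,1]$, and put $\Lambda=\int_0^1\ell(\|u(s)\|)\,ds$. We show $\|\Phi u\|\lesssim\Lambda^{1/p}$. This is clear for $p=2$. For $p>2$, the sets $S_k=\{s:2^k<\|u(s)\|\le2^{k+1}\}$ satisfy $|S_k|\le\Lambda/\ell(2^k)$. Therefore
$$\|\Phi u\|\lesssim\sum_{k\in\mathbb Z}2^k|S_k|^{1/p}\le\Lambda^{1/p}\sum_{k\in\mathbb Z}\frac{2^k}{(2^{2k}+2^{rk})^{1/p}},$$
and the series converges because $2<p<r$.

For general $u$, (2.1) now gives $\|\Phi u\|\lesssim\sum_je^{-aj}\big(e^{a(j+1)}I(u)\big)^{1/p}\lesssim I(u)^{1/p}$. $\square$

**Theorem 5.2.** For $2\le p<\infty$ consider the following statements.

1. There is a coercive dissipative ISS Lyapunov function that is $p$-convex on $X$.
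2. There is an ISS Lyapunov function that is $p$-convex on some ball.
3. $\mathcal E(\varepsilon)\gtrsim\varepsilon^p$ for small $\varepsilon$.
4. $B$ satisfies $(\mathrm A_p)$.

Then (1) ⇒ (2) ⇒ (3) ⇒ (4). Under $(\mathrm C_p)$ all four are equivalent, and the function in (1) can be chosen so that
$$V(x)\asymp\|x\|^p,\qquad Q_V(x,y)\ge bV(y),\qquad\dot V_v(x)\le-aV(x)+\ell\big(\limsup_{t\to0^+}\|v\|_{L^\infty(0,t)}\big).\tag{5.1}$$

**Proof.** (1) ⇒ (2) is clear.

(2) ⇒ (3). A continuous midpoint convex function is convex, so Corollary 3.3 applies.

(3) ⇒ (4). By monotonicity of $\mathcal E$, the bound in (3) holds for all $\varepsilon\le\|\Phi\|$. Thus $\|\Phi u\|^p\lesssim\|u\|_2^2$ whenever $\operatorname{supp}u\subset[0,1]$ and $\|u\|_\infty\le1$. For $p=2$ this inequality is homogeneous, so it extends to all bounded $u$ on $[0,1]$, and by density to $L^2(0,1;U)$. For $p>2$, use $\|u\|_2^2\le|S|$.

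(4) ⇒ (1). In the norm of $(\mathrm C_p)$, define
$$V(x):=\inf\{\|z\|^p+I(u):\ x=z+\Phi u,\ u\in L^\infty(\mathbb R_+,U)\}.\tag{5.2}$$
Then $V(x)\le\|x\|^p$, and $V(x)\gtrsim\|x\|^p$ by Lemma 5.1. As $V$ is convex and bounded on bounded sets, it is continuous.

Take representing pairs $(z_\pm,u_\pm)$ of $x\pm y$, with half-sum $(z,u)$ and half-difference $(z',u')$. By $(\mathrm C_p)$ and the Hilbert space inequality above, applied pointwise in $U$,
$$\tfrac12\sum_\pm\big(\|z_\pm\|^p+I(u_\pm)\big)\ge\|z\|^p+I(u)+b\|z'\|^p+I(u')\ge V(x)+bV(y).$$
Taking infima gives $Q_V(x,y)\ge bV(y)$.

Finally, (2.2) and (4.1) give
$$V(\phi(t,x,v))\le e^{-at}V(x)+\int_0^t\ell(\|v(s)\|)\,ds,$$
which yields the last inequality in (5.1). $\square$

**Corollary 5.3.** Let $X$ be a Hilbert space and let $T$ be similar to a contraction semigroup. Then
$$\inf\{p\ge2:\text{ some ISS Lyapunov function is }p\text{-convex on a ball}\}=\inf\{p\ge2:\ B\text{ is }p\text{-admissible}\}.$$
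Moreover, if some ISS Lyapunov function is strongly convex on one ball, then there is a coercive quadratic one.

**Proof.** By Hölder's inequality, $p$-admissibility implies $(\mathrm A_p)$. By Lemma 5.1, $(\mathrm A_p)$ implies $r$-admissibility for every $r>p$. Theorem 5.2 now gives the identity. For $p=2$, the function (5.2) is the infimum of a Hilbert norm squared over the fibres of a linear map, and so it is quadratic. $\square$

**Remark 5.4.** For $p=2$ on a Hilbert space, (5.2) is the familiar minimal-energy construction associated with a controllability Gramian. The new implication in that case is the converse: strong convexity of an arbitrary ISS Lyapunov function on a single ball forces 2-admissibility.

**Remark 5.5.** Theorem 3.2 also applies to curvature measured in weaker norms. Let $A$ be self-adjoint and $q\in(0,\frac12]$. By [14, Section 5], $W_q(x)=\frac12\|(-A)^{q-1/2}x\|^2$ is an $L^2$-ISS Lyapunov function if $B\in L(U,X_{-\gamma})$ with $\gamma+q<1$.

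Conversely, suppose that any ISS Lyapunov function satisfies $Q_V(x,y)\gtrsim W_q(y)$ on a ball. Theorem 3.2, with $\psi$ a multiple of $W_q$, shows that $(-A)^{q-1/2}B$ is 2-admissible. The admissibility lemma in [14, Section 5] then gives $B\in L(U,X_{-\gamma})$ for all $\gamma>1-q$. So non-quadratic functions cannot move the threshold $\gamma+q=1$.

## 6 Convex ISS Lyapunov functions for analytic systems

In this section $T$ is analytic. Put $G(s):=\|(s^{-1}-A)^{-1}B\|_{L(U,X)}$ for $0<s\le1$. Since $\|AT(s)\|\lesssim1/s$,
$$\|T(s)B\|\lesssim\|T(s/2)B\|\le\|(s^{-1}-A)T(s/2)\|\,G(s)\lesssim G(s)/s.\tag{6.1}$$

The following criterion is of a known kind; see [7] for the relation between resolvent conditions and weak norms.

**Proposition 6.1.** Let $T$ be analytic and $p>2$. Then $B$ satisfies $(\mathrm A_p)$ if and only if $G(s)\lesssim s^{1/p}$.

**Proof.** Let $\|v\|=1$ and $u(\tau)=e^{-\tau/s}v$. Then $\Phi u=(s^{-1}-A)^{-1}Bv$ and $I(u)\le s$. So Lemma 5.1 gives necessity. Sufficiency follows from (6.1) and $\int_Ss^{1/p-1}ds\le p|S|^{1/p}$. $\square$

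The same estimate shows that $G(s)\lesssim s^{1/p}$ implies $\infty$-admissibility. For the class of semigroups studied in [14] and finitely many inputs, the whole optimal modulus can be read off from $G$. The proof adapts the square function arguments of [12, 11].

**Theorem 6.2.** Let $X$ be a Hilbert space, let $T$ be analytic and similar to a contraction semigroup, and let $\dim U<\infty$. Put
$$\omega(t):=\sup_{t\le s\le1}\sqrt{t/s}\;G(s).$$
Then there are $c,C>0$ with
$$\mathcal E(c\,\omega(t))\le t\le\mathcal E(C\omega(t)),\qquad 0<t\le1.$$

**Proof.** Let $s\in[t,1]$ and $\|v\|=1$, and put $u(\tau)=\sqrt{t/s}\,e^{-\tau/s}v$. Its restriction $u_0$ to $[0,1)$ satisfies $\|u_0\|_\infty\le1$ and $\|u_0\|_2^2\le t$. In (2.1) with $h=1$ we have $u_j=e^{-j/s}u_0$, so
$$\sqrt{t/s}\,\|(s^{-1}-A)^{-1}Bv\|=\|\Phi u\|\lesssim\|\Phi u_0\|.$$
This proves the first inequality.

For the second, we show that $\|\Phi u\|\lesssim\omega(t)$ if $\operatorname{supp}u\subset[0,1]$, $\|u\|_\infty\le1$ and $\|u\|_2^2\le t$. Expand $u$ in an orthonormal basis of $U$. It then suffices to prove, for unit vectors $v\in U$ and $f\in X$, that $g(s):=\langle T(s)Bv,f\rangle$ satisfies
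$$\|g\|_{L^1(0,t)}+\sqrt t\,\|g\|_{L^2(t,1)}\lesssim\omega(t).$$
Under our assumptions on $T$ we have
$$\int_0^\infty\|(-A)^{1/2}T(s)x\|^2ds\lesssim\|x\|^2,\qquad x\in X,\tag{6.2}$$
and likewise for $A^*$; see [8, Theorems 7.3.1 and 7.3.7].

Put $x=(t^{-1}-A)^{-1}Bv$. Then
$$g(s)=t^{-1}\langle T(s)x,f\rangle+\big\langle(-A)^{1/2}T(s/2)x,\ (-A^*)^{1/2}T(s/2)^*f\big\rangle.$$
By (6.2), $\|g\|_{L^1(0,t)}\lesssim\|x\|\le G(t)\le\omega(t)$.

Next, $g'(s)=\langle T(s/2)Bv,A^*T(s/2)^*f\rangle$. For $s\in[t,1]$, (6.1) and analyticity give
$$s|g'(s)|\lesssim G(s)\,s^{-1/2}\|(-A^*)^{1/2}T(s/4)^*f\|\le\frac{\omega(t)}{\sqrt t}\|(-A^*)^{1/2}T(s/4)^*f\|.$$
Hence $\|sg'\|_{L^2(t,1)}\lesssim\omega(t)/\sqrt t$ by (6.2). Also $|g(1)|\lesssim G(1)\le\omega(t)/\sqrt t$. Integration by parts yields
$$\|g\|_{L^2(t,1)}^2\le g(1)^2+2\|g\|_{L^2(t,1)}\|sg'\|_{L^2(t,1)}.$$
Therefore $\|g\|_{L^2(t,1)}\lesssim\omega(t)/\sqrt t$, as required. $\square$

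**Example 6.3 (Heat equation with Dirichlet input).** Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Take $X=L^2(\Omega)$, $U=L^2(\partial\Omega)$ and the Dirichlet Laplacian $A$. The Dirichlet control operator is determined by $B^*w=-\partial_\nu w$ on $D(A)$. We check the known estimate
$$\|B^*(\lambda-A)^{-1}\|\asymp\lambda^{-1/4}\quad\text{as }\lambda\to\infty.$$

For $w=(\lambda-A)^{-1}f$, the trace inequality gives
$$\|\partial_\nu w\|_U^2\lesssim\|\nabla w\|_{L^2}\|w\|_{H^2}\lesssim\lambda^{-1/2}\|f\|^2.$$
For the lower bound, take a smooth $\vartheta$ with $\vartheta(0)=0$, $\vartheta'(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Put $w=\lambda^{-1/2}\vartheta(\sqrt\lambda\operatorname{dist}(\cdot,\partial\Omega))$. For large $\lambda$ we have $w\in D(A)$ and $|\partial_\nu w|=1$. The function $(\lambda-A)w$ is $O(\lambda^{1/2})$ and is supported in a layer of volume $O(\lambda^{-1/2})$, so its norm is $O(\lambda^{1/4})$.

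Thus $G(s)\asymp s^{1/4}$. By Proposition 6.1 and Theorem 5.2:

- For $2\le p<4$, no ISS Lyapunov function is $p$-convex on any ball. (On a ball, 2-convexity implies 3-convexity.)
- For every $r>4$ there is a continuous $V\asymp\|\cdot\|_{L^2}^4$ with
$$V(x+y)+V(x-y)\ge2V(x)+2V(y),$$
and, for continuous inputs,
$$\dot V_u(x)\le-aV(x)+\|u(0)\|_U^2+\|u(0)\|_U^r.$$

So one half of the parallelogram law survives, in degree four. The endpoint is attained even though $B$ is $p$-admissible only for $p>4$ [14, Section 6].

**Example 6.4 (Other state spaces).** Consider the heat equation on $X=L^m(0,1)$, $1<m<\infty$, with $x(t,0)=0$ and $x(t,1)=u(t)$. The semigroup is analytic, and (4.1) holds by interpolation between $L^1$, $L^2$ and $L^\infty$. Moreover,
$$\big((\lambda-A)^{-1}B1\big)(\xi)=\frac{\sinh(\sqrt\lambda\,\xi)}{\sinh\sqrt\lambda},$$
so $G(s)\asymp s^{1/(2m)}$. As $(\mathrm C_p)$ holds for $p\geq 2m$, an ISS Lyapunov function that is $p$-convex on some ball exists if and only if $p\ge2m$.

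**Example 6.5 (Moduli that are not powers).** Let $X=\ell^2$, $A=\operatorname{diag}(-2^n)_{n\ge1}$, and let the input be scalar with $B=(2^n\beta_n)_n$ for some nonzero $\beta\in\ell^2$. Every such $B$ is $\infty$-admissible [11], and
$$G(s)^2=\sum_n\beta_n^2\Big(\frac{2^ns}{1+2^ns}\Big)^2.$$
Theorems 4.1 and 6.2 give the following optimal moduli, up to $\simeq$.

| $\beta_n$ | order of $G(s)^2$ | optimal modulus |
|---|---|---|
| $2^{-n/2}$ | $s$ | $\varepsilon^2$ |
| $\sqrt n\,2^{-n/2}$ | $s\log(2/s)$ | $\varepsilon^2/\log(1/\varepsilon)$ |
| $1/n$ | $1/\log(2/s)$ | $e^{-1/\varepsilon^2}$ |

In the last case there is a uniformly convex ISS Lyapunov norm, but no ISS Lyapunov function is $p$-convex on any ball for any finite $p$.

## 7 Graphic summary and closing remarks

$$\begin{array}{ccc}
\boxed{\begin{array}{c}\exists\text{ coercive dissipative ISS LF,}\\ p\text{-convex on }X\end{array}}&\Longrightarrow&\boxed{\begin{array}{c}\exists\text{ ISS LF,}\\ p\text{-convex on one ball}\end{array}}\\[3ex]
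\Big\Uparrow\ \text{under }(\mathrm C_p)&&\Big\Downarrow\ \text{Corollary 3.3}\\[2ex]
\boxed{\begin{array}{c}B\text{ is 2-admissible }(p=2)\\ B\text{ is }L^{p,1}\text{-admissible }(p>2)\end{array}}&\Longleftarrow&\boxed{\mathcal E(\varepsilon)\gtrsim\varepsilon^p}\\[3ex]
\Big\Updownarrow\ T\text{ analytic, }p>2&&\\[2ex]
\boxed{\|(\lambda-A)^{-1}B\|\lesssim\lambda^{-1/p},\ \lambda\ge1}&&
\end{array}$$

*Figure 1. Convexity of ISS Lyapunov functions (LF), minimal energy and admissibility.*

On Hilbert spaces, and for semigroups similar to contraction semigroups, the best convexity of an ISS Lyapunov function is given exactly by the cost of moving the state with bounded inputs. The coercive quadratic functions of [14] belong to the extreme case $\mathcal E(\varepsilon)\simeq\varepsilon^2$. The Dirichlet heat equation belongs to the case $\mathcal E(\varepsilon)\simeq\varepsilon^4$.

Three restrictions remain. The upper bound holds for every exponentially stable semigroup on a reflexive space, but our constructions need similarity to a contraction semigroup or $(\mathrm C_p)$. We have not determined the optimal modulus without such a hypothesis. For moduli that are not powers, the optimal function is obtained in implication form only. Finally, the Hilbert structure of $U$ is used both in Lemma 3.1 and in the constructions, so other input spaces may lead to a different answer.
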